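# Exact Federated Meta-Learning from Plain Gradients via Channel Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning is often posed as model-agnostic meta-learning (MAML), whose meta-gradient requires an adaptation step and a Hessian at every client. First-order over-the-air schemes drop the Hessian, accept an error floor proportional to the inner stepsize $\alpha$, and treat fading as an impairment. We prove that fading can replace both the Hessian and the adaptation step. In our model, $N$ clients transmit only plain gradients at a broadcast point, and nobody knows the channel gains. Without fading, the best attainable meta-gradient norm is $\Theta(\alpha)$. Any nonconstant sub-Gaussian fading that stays fixed for a few rounds lowers it to $O(\alpha^2)$, in a number of rounds independent of $N$ and of the dimension. The floor disappears if and only if the fading is not symmetric about its mean, as is the case for Rayleigh fading. Any fixed accuracy below the $\alpha^2$ scale then costs $N^{\Theta(\log N)}$ rounds in the worst case. The upper bound follows from a general theorem: under such fading, the server can simulate adaptive access to one random client.

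## Introduction

A single global model can serve heterogeneous clients poorly. MAML (Finn, Abbeel, and Levine 2017) trains an initialization that each client fine-tunes, and it has become a standard formulation of personalized federated learning (Fallah, Mokhtari, and Ozdaglar 2020b). Its gradient contains the Hessian of each client. First-order MAML (FOMAML) discards that term and is only guaranteed a meta-gradient norm of order $\alpha$. This floor can be removed by giving the clients more work, such as finite differences (Fallah, Mokhtari, and Ozdaglar 2020a) or, in a bilevel formulation, perturbed inner problems (Chayti and Jaggi 2024).

Over-the-air (OTA) computation reduces the communication cost by letting the channel add the uploads. Without channel inversion, the server receives a randomly weighted sum (Sery and Cohen 2020; Yang et al. 2021). Wen, Xing, and Simeone (2024) combined OTA computation with MAML. Li, Chen, and Yang, whose paper is our starting point, combined it with FOMAML to relieve the clients of second-order computation. Their convergence bound has one residual for the missing Hessian and another that grows with the fading variance.

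These two effects can be set against each other. An exact average reveals only the average loss, whereas the fluctuations of a faded average also describe how the clients differ. We therefore take the first-order idea to its limit and ask whether the server can meta-learn when the clients compute nothing but ordinary gradients. We determine the fading laws for which it can, the order of the error floor for the other laws, and the growth of the round complexity in $N$. Known converses for OTA learning concern average losses or mean parameters over channels without fading (Jha, Mayekar, and Tyagi 2021; Lee, Barnes, and Özgür 2021) and do not address this question.

The closest techniques come from independent component analysis (ICA). That non-Gaussian weights identify the vectors they multiply is classical (Kagan, Linnik, and Rao 1973; Comon 1994). Quantitative results such as that of Goyal, Vempala, and Xiao (2014) depend on a condition number of those vectors. Our main upper bound allows equal, parallel and vanishing gradients, and it follows one client through adaptive queries. Lower bounds based on nearly indistinguishable mixtures were given by Anderson et al. (2014) and by Regev and Vijayaraghavan (2017). In federated learning, Lam et al. (2021) recovered individual updates from varying participation together with side information. The observation that using the same random loss twice produces a Hessian–gradient product underlies the analysis of Reptile (Nichol, Achiam, and Schulman 2018).

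## System model

There are $N\ge4$ clients with losses $f_n:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_nf_n$. The server seeks a stationary point of

$$F(w)=\frac1N\sum_{n=1}^NF_n(w),\qquad F_n(w)=f_n\big(w-\alpha\nabla f_n(w)\big).\tag{1}$$

The meta-gradient of client $n$ is

$$\nabla F_n(w)=\big(I-\alpha\nabla^2f_n(w)\big)\nabla f_n\big(w-\alpha\nabla f_n(w)\big).\tag{2}$$

In each round the server broadcasts one point $u$ of its choice, which we call a query. Every client transmits its gradient at $u$, and the server receives

$$y(u)=\sum_{n=1}^Nh_n\nabla f_n(u)+\xi,\qquad \xi\sim\mathcal N\Big(0,\frac{\nu^2}{d}I\Big).\tag{3}$$

The noise is independent across rounds and is added before any division by $N$. Its total energy $\nu^2>0$ is fixed, which corresponds to a fixed signal-to-noise ratio per client.

The gains $h_n$ stay constant for a *block* of $\tau$ rounds. Across clients and blocks they are independent copies of a real random variable $h$, with mean $\mu_h>0$, variance $\sigma_h^2$ and cumulants $\kappa_j$. The server knows $N$, $\nu$ and the law of $h$, but never observes a gain.

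We call $h$ *symmetric* if $h-\mu_h$ and $\mu_h-h$ have the same law, and *skewed* otherwise. Gaussian gains are symmetric. Rayleigh gains are skewed, with $\kappa_3\ne0$.

## Model training procedure

All steps below are carried out by the server. Step 1 gives an inexpensive approximation of $\nabla F$. Steps 2 and 3 give an estimate with arbitrarily small bias.

**1) Correlating Two Rounds:** In a first block, query $w$ and receive $y'$. In a second block, query $w$ and receive $y$, then query $u=w-\alpha(y-y')/N$ and receive $y^+$. In a third block, query $w$ and $u$ and receive $\tilde y$ and $\tilde y^+$. Set

$$D(w)=\frac{y}{N\mu_h}+\frac{2}{\sigma_h^2}\big(y^+-y-\tilde y^++\tilde y\big).\tag{4}$$

In the second block, $h_n$ multiplies both client $n$'s contribution to the displacement and its response to that displacement. In expectation, each client's Hessian is thus paired with its own gradient.

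**2) Drawing a Virtual Client:** Rescale so that all gradients have norm at most $1/2$. For integers $K\le m$ chosen in the Appendix, let $\omega(s)=\Pr(\mathrm{Bin}(m,s)\ge K)$. Given a matrix $\Theta$ with rows $\theta_1,\dots,\theta_m$, a vector $g$ receives a random label in $\{\emptyset\}\cup\{\pm1\}^m$ with probabilities

$$\psi^\Theta_\emptyset(g)=1-\omega(\|g\|^2),\qquad \psi^\Theta_b(g)=\omega(\|g\|^2)\prod_{i=1}^m\frac{1+b(i)\sin\langle\theta_i,g\rangle}{2}.\tag{5}$$

The sinusoidal bits are a variant of the codes of Raginsky and Lazebnik (2009).

To answer the $j$-th request $u_j$, for $j\le\tau$, draw a fresh standard Gaussian matrix $\Theta_j$. Write $g_{n,i}=\nabla f_n(u_i)$, and let $b_1,\dots,b_{j-1}$ be the labels drawn so far. Define

$$\Lambda_n(b)=\psi^{\Theta_j}_b(g_{n,j})\prod_{i<j}\psi^{\Theta_i}_{b_i}(g_{n,i}),$$

$$W_j(b)=\frac1N\sum_n\Lambda_n(b),\qquad V_j(b)=\frac1N\sum_n\Lambda_n(b)\,g_{n,j}.\tag{6}$$

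Query $u_1,\dots,u_j$ in each of many blocks, and estimate (6) from the cumulants of the received signals, as in Lemma 4. Draw $b_j$ with probabilities proportional to the positive parts of the estimates $\hat W_j(b)$. Answer with $a_j=\hat V_j(b_j)/\hat W_j(b_j)$, projected onto the ball of radius $1/2$, and undo the rescaling. If no estimate is positive, take $b_j=\emptyset$ and $a_j=0$.

**3) Adapting on Its Behalf:** With the accuracy $r$ of Theorem 2 below, request $u_1=w$, $u_2=w-\alpha a_1$ and $u_3=w+\sqrt r\,a_2$ from the virtual client. Following Hessian-free MAML (Fallah, Mokhtari, and Ozdaglar 2020a), set

$$D(w)=\Pi\big(a_2-\alpha(a_3-a_1)/\sqrt r\big),\tag{7}$$

where $\Pi$ projects onto the ball of radius $2G$ and $G$ bounds the gradients.

**Algorithm 1: Meta-learning from faded plain gradients**

```
Input: number of iterations M, outer stepsize β = 1/√M
w^0 = 0
for t = 0 to M − 1 do
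    form D(w^t) by (4), or by (7) for arbitrary accuracy
    w^{t+1} = w^t − β D(w^t)
return w^t for t uniform in {0, ..., M − 1}
```

## Convergence analysis

We use the following assumptions.

**Assumption 1.** *Each $f_n$ satisfies $\|\nabla f_n\|\le G$ and $\|\nabla^2f_n\|\le L$, and $\nabla^2f_n$ is $\rho$-Lipschitz. Moreover $\alpha L\le1$.*

**Assumption 2.** *$F(0)-\inf F\le\Delta$.*

**Assumption 3.** *The gain $h$ is sub-Gaussian.*

The positive numbers $G,L,\rho,\Delta,\nu,\tau$ and the law of $h$ are fixed. The positive constants $c,C,\alpha_0,N_0$ depend only on them, and $c,C$ may change between occurrences. Further dependence is shown by subscripts, as in $C_\varepsilon$. No constant depends on $N$, $d$ or $\alpha$.

Let $T(\varepsilon)$ be the least number of rounds with which, in every dimension, some server algorithm outputs $\hat w$ satisfying

$$\Pr\big(\|\nabla F(\hat w)\|\le\varepsilon\big)\ge2/3$$

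on every instance obeying the assumptions. The algorithm may be adaptive, randomized and computationally unbounded. We set $T(\varepsilon)=\infty$ if no finite number suffices.

**Theorem 1.** *Let $\tau\ge3$, $0<\alpha\le\alpha_0$ and $0<\varepsilon\le1$.*

*(a) If $h$ is constant, then $T(\varepsilon)\le C\varepsilon^{-4}$ for $\varepsilon\ge C\alpha$, and $T(\varepsilon)=\infty$ for $\varepsilon\le c\alpha$.*

*(b) If $h$ is not constant, then $T(\varepsilon)\le C\varepsilon^{-4}$ for $\varepsilon\ge C\alpha^2$.*

*(c) If $h$ is symmetric, then $T(\varepsilon)=\infty$ for $\varepsilon\le c\alpha^2$.*

*(d) If $h$ is skewed, $\varepsilon\le c\alpha^2$ and $N\ge N_0$, then*

$$N^{c\log N}\le T(\varepsilon)\le N^{C_\varepsilon\log N}.\tag{8}$$

*For skewed $h$, the upper bound holds for every $\varepsilon>0$, $N\ge4$ and $\alpha\le1/L$.*

The upper bound in (8) rests on the next theorem, which does not involve MAML or smoothness.

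**Theorem 2.** *Let $h$ be skewed and sub-Gaussian, let $\|\nabla f_n\|\le G$, and let $\tau\ge1$ and $r,\eta\in(0,1)$. Using at most $\exp\big(C_r\log^2(N/\eta)\big)$ rounds, Step 2 answers $\tau$ requests, each of which may depend on the earlier answers. The run can be coupled with a uniformly distributed client index $n$ so that, with probability at least $1-\eta$,*

$$\|a_j-\nabla f_n(u_j)\|\le r\qquad\text{for all }j\le\tau.\tag{9}$$

When the clients are distinguishable, either the cost or the block length can be reduced.

**Theorem 3.** *Let $0<s\le1$.*

*(a) Suppose $\tau\ge2$, $\kappa_3\neq0$, and the $N$-th singular value of $[\nabla f_1(u_0),\dots,\nabla f_N(u_0)]$ is at least $s$ at a known point $u_0$. Then $\mathrm{poly}(N,1/s,1/\varepsilon)$ rounds suffice for accuracy $\varepsilon$.*

*(b) Suppose $\tau=1$, $h$ is skewed, and $\|\nabla f_n(u)-\nabla f_{n'}(u)\|\ge s$ for all $u$ and all $n\ne n'$. Then $N^{C_{\varepsilon,s}\log N}$ rounds suffice for accuracy $\varepsilon$.*

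The three proofs are in the Appendix.

**Remark 1.** *Theorem 1(b) needs only $\tau\ge2$ and the simple estimator (4). Its floor is smaller than the FOMAML guarantee by a factor of order $\alpha$, although the clients never adapt during training. Theorem 1(a) also holds when $\nu=0$, so an ideal channel cannot achieve this.*

**Remark 2.** *Theorem 2 lets the server estimate the client average of any bounded quantity obtained by Lipschitz operations from $\tau$ gradient evaluations. Examples are clipped gradients, local updates with $\tau$ steps, and $k$-step Hessian-free MAML when $\tau\ge2k+1$.*

**Remark 3.** *Repeating Theorem 2 at one point lists every client's gradient up to error $r$, without the client identities. Superposition under skewed fading therefore does not hide individual gradients from a server that may repeat a query often enough.*

**Remark 4.** *The bounds in (8) match in their dependence on $N$, up to the constant in the exponent. We do not determine the dependence on $\varepsilon$, and our $C_\varepsilon$ is very large. Step 2 establishes what is possible and is not proposed as a practical method.*

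## Conclusion

We have characterized when a server can optimize the MAML objective from faded sums of plain gradients. The error floor is $\Theta(\alpha)$ without fading, $\Theta(\alpha^2)$ under nonconstant symmetric fading, and zero under skewed fading. Passing below the $\alpha^2$ scale takes quasi-polynomially many rounds in the worst case. Under Rayleigh fading it takes polynomially many when the gradients at one point are well conditioned. The optimal dependence on $\varepsilon$ remains open, as does the floor for $\tau=1$ without separation.

## References

Alon, N.; Babai, L.; and Itai, A. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7(4).

Anderson, J.; Belkin, M.; Goyal, N.; Rademacher, L.; and Voss, J. 2014. The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures. In *COLT*.

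Chayti, E. M.; and Jaggi, M. 2024. A new first-order meta-learning algorithm with convergence guarantees. arXiv:2409.03682.

Comon, P. 1994. Independent component analysis, a new concept? *Signal Processing*, 36(3).

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020a. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. In *AISTATS*.

Fallah, A.; Mokhtari, A.; and Ozdaglar, A. 2020b. Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach. In *NeurIPS*.

Finn, C.; Abbeel, P.; and Levine, S. 2017. Model-agnostic meta-learning for fast adaptation of deep networks. In *ICML*.

Goyal, N.; Vempala, S.; and Xiao, Y. 2014. Fourier PCA and robust tensor decomposition. In *STOC*.

Jha, S. K.; Mayekar, P.; and Tyagi, H. 2021. Fundamental limits of over-the-air optimization: Are analog schemes optimal? arXiv:2109.05222.

Kagan, A. M.; Linnik, Yu. V.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

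Lam, M.; Wei, G.-Y.; Brooks, D.; Reddi, V. J.; and Mitzenmacher, M. 2021. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. In *ICML*.

Lee, C.-Z.; Barnes, L. P.; and Özgür, A. 2021. Over-the-air statistical estimation. arXiv:2103.04014.

Li, Z.; Chen, Z.; and Yang, H. H. First-order personalized federated meta-learning via over-the-air computations.

Nichol, A.; Achiam, J.; and Schulman, J. 2018. On first-order meta-learning algorithms. arXiv:1803.02999.

Raginsky, M.; and Lazebnik, S. 2009. Locality-sensitive binary codes from shift-invariant kernels. In *NeurIPS*.

Regev, O.; and Vijayaraghavan, A. 2017. On learning mixtures of well-separated Gaussians. In *FOCS*.

Sery, T.; and Cohen, K. 2020. On analog gradient descent learning over multiple access fading channels. *IEEE Trans. Signal Process.*, 68.

Wen, H.; Xing, H.; and Simeone, O. 2024. Pre-training and personalized fine-tuning via over-the-air federated meta-learning: Convergence-generalization trade-offs. arXiv:2406.11569.

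Yang, H. H.; Chen, Z.; Quek, T. Q.; and Poor, H. V. 2021. Revisiting analog over-the-air machine learning: The blessing and curse of interference. *IEEE J. Sel. Topics Signal Process.*, 16(3).

## Appendix

### A. Upper bounds in Theorem 1(a) and (b)

Write $g_n=\nabla f_n(w)$, $H_n=\nabla^2f_n(w)$ and $v_n=\nabla f_n(w-\alpha g_n)$. Assumption 1 gives $\|v_n-g_n\|\le\alpha LG$ and $\|v_n-g_n+\alpha H_ng_n\|\le\rho\alpha^2G^2/2$. By (2),

$$\|\nabla F-\nabla f\|\le2\alpha LG,\qquad \Big\|\nabla F-\nabla f+\frac{2\alpha}N\sum_nH_ng_n\Big\|\le C\alpha^2.\tag{10}$$

Also $\|\nabla F_n\|\le2G$, and $\nabla F$ is $(4L+\alpha\rho G)$-Lipschitz.

**Lemma 1.** *Suppose $\|\mathbb ED(w)-\nabla F(w)\|\le\varepsilon/3$ and $\mathbb E\|D(w)\|^2\le C$ for all $w$. Then Algorithm 1 with $M=O(\varepsilon^{-4})$ reaches accuracy $\varepsilon$ with probability at least $2/3$.*

*Proof.* Smoothness gives

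$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\tfrac\beta2\mathbb E\|\nabla F(w^t)\|^2+\tfrac{\beta\varepsilon^2}{18}+C\beta^2.$$

Summing over $t$ yields $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2/9+C/\sqrt M\le\varepsilon^2/3$. Apply Markov's inequality. □

For (a), use $D=y(w)/(N\mu_h)$ and the first bound in (10).

For (b), let $h'_n,h_n,\tilde h_n$ be the gains in the three blocks. Taylor's theorem gives

$$y^+-y-\tilde y^++\tilde y=-\alpha Q+R+\xi^*,\qquad Q=\frac1N\sum_n(h_n-\tilde h_n)H_n(y-y').$$

Here $\xi^*$ is centered with $\mathbb E\|\xi^*\|^2=4\nu^2$, and

$$\|R\|\le\frac{\rho\alpha^2}{2N^2}\|y-y'\|^2\sum_n|h_n-\tilde h_n|.$$

The vector $y-y'$ equals $\sum_k(h_k-h'_k)g_k$ plus noise. Its $L^8$ norm is at most $C\sqrt N$ by the Khintchine–Kahane inequality. Hölder's inequality then gives $\|R\|_{L^2}\le C\alpha^2$.

Expand $Q$ over pairs $(n,k)$. The diagonal part has mean $\frac{\sigma_h^2}N\sum_nH_ng_n$ and bounded $L^2$ norm. The off-diagonal terms are centered and have second moment $O(N^{-2})$, and terms belonging to different unordered pairs are orthogonal. The part involving the noise is centered with second moment $O(1/N)$. Hence $\mathbb E\|D\|^2\le C$ and

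$$\mathbb ED=\nabla f-\frac{2\alpha}N\sum_nH_ng_n+O(\alpha^2).$$

Now apply (10) and Lemma 1. □

### B. Estimating nonlinear sums

Cumulants give access to power sums of the gradients, but only at orders where $\kappa_j$ is not too small. We first show that these orders have bounded gaps, and then show how to bridge the gaps. In this section and the next, $h$ is skewed.

**Lemma 2.** *There is an integer $q$ such that $\max_{1\le i\le q}|\kappa_{j+2i}|\ge1$ for every $j\ge1$.*

*Proof.* The function $\mathcal M(t)=\mathbb Ee^{t(h-\mu_h)}$ is entire of order at most two. By Hadamard's factorization theorem, it is the exponential of a polynomial of degree at most two times

$$\prod_z(1-t/z)\,e^{t/z+t^2/(2z^2)}.$$

Here $z$ runs over the zeros with multiplicity, and $\sum|z|^{-3}<\infty$. Taking logarithms gives, for $j\ge3$,

$$-\frac{\kappa_j}{(j-1)!}=\sum_zz^{-j}=\sum_{\{z,-z\}}\big(\mathrm{mult}(z)+(-1)^j\mathrm{mult}(-z)\big)z^{-j}.\tag{11}$$

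If all coefficients on the right vanished for odd $j$, then $\mathcal M$ would be even and $h$ symmetric. So some coefficient is nonzero for odd $j$. The same pair has a nonzero coefficient for even $j$.

Fix a parity. Among the pairs with nonzero coefficient, let $z_1,\dots,z_l$ represent those of least modulus $R$, and let $n_1,\dots,n_l$ be their coefficients. Multiplied by $R^j$, the right side of (11) equals $S_j+o(1)$, where $S_j=\sum_in_i(R/z_i)^j$.

The numbers $(R/z_i)^2$ are distinct and nonzero. Thus $(S_{j+2},\dots,S_{j+2l})$ is the image of $\big(n_i(R/z_i)^j\big)_{i\le l}$ under a fixed invertible Vandermonde matrix. The latter vector has norm at least one, so $\max_{i\le l}|S_{j+2i}|\ge c$. Since $(j-1)!R^{-j}\to\infty$, the claim holds for large $j$ of either parity. Enlarging $q$ covers the remaining $j$. □

**Lemma 3.** *Let $0<\lambda_1<\dots<\lambda_p$ be integers with $\lambda_i\le qi$, and put $\gamma_i=\prod_{l\ne i}\lambda_l/(\lambda_l-\lambda_i)$. Then $\sum_i|\gamma_i|\le p(2q)^p$, and*

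$$0\le1-\sum_i\gamma_is^{\lambda_i}\le(1-s^q)^p\qquad(0\le s\le1).$$

*Proof.* Since $|\lambda_l-\lambda_i|\ge|l-i|$, we have $|\gamma_i|\le q^pp\binom{p-1}{i-1}$. This gives the first bound.

Let $E_1,\dots,E_p$ be independent unit exponential variables, and write $s=e^{-t}$. By partial fractions, $1-\sum_i\gamma_is^{\lambda_i}=\Pr(\sum_iE_i/\lambda_i\le t)$. This is at most $\Pr(\sum_iE_i/i\le qt)$. Finally, $\sum_iE_i/i$ has the law of $\max_iE_i$, so the last probability equals $(1-e^{-qt})^p$. □

Consider power series $P(z)=\sum_{j\ge0}P_j(z,\dots,z)$, where $P_j$ is a $j$-linear map between Euclidean spaces. Put $\|P\|_*=\sum_j2^j\|P_j\|$, where $\|P_j\|$ is the supremum over unit arguments. This quantity is submultiplicative when one factor is scalar.

**Lemma 4.** *Let $A\ge1$, and let $K\ge\max(2,\log N)$ be an integer. Let $X=\sum_nh_nz_n+\xi$, where the unknown $z_n$ lie in a Euclidean unit ball and $\xi$ is an independent centered Gaussian vector with $\mathbb E\|\xi\|^2\le A$. Suppose $\|P\|_*\le e^{AK}$ and $P_j=0$ for $2\le j<K$. Then $\sum_nP(z_n)$ can be estimated with root-mean-square error at most $e^{-AK}$ from $\exp(C_AK^2)$ independent copies of $X$.*

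*Proof.* The constant term is known, and $P_1(X)/\mu_h$ is unbiased for the linear term.

Let $p=BK$ for a large integer $B=B(A)$. Dropping the degrees above $p$ changes the sum by at most $e^{(A+1)K}2^{-p}$.

For each $j$ with $K\le j\le p$, Lemma 2 provides integers $\lambda_i\in((i-1)q,iq]$, $i\le p$, with $|\kappa_{j+2\lambda_i}|\ge1$. Multiply $P_j(z,\dots,z)$ by $\sum_i\gamma_i\|z\|^{2\lambda_i}$. By Lemma 3, with $x=\|z\|^{2q}$, these replacements together change the sum by at most

$$e^{(A+1)K}\sup_{0\le x\le1}x^{K/(2q)}e^{-px}\le e^{(A+1)K}(2qB)^{-K/(2q)}.$$

For large $B$, the two errors total at most $e^{-AK}/2$.

At most $p^2$ terms of the form $\sum_nS(z_n,\dots,z_n)$ remain. In each, $S$ is $l$-linear, with $3\le l\le C_AK$, $\|S\|\le e^{C_AK}$ and $|\kappa_l|\ge1$. Cumulants add over independent summands, and Gaussian cumulants vanish above order two. The $l$-th cumulant tensor of $X$ is therefore $\kappa_l\sum_nz_n^{\otimes l}$.

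By the moment–cumulant formula, an unbiased estimate of the term is

$$\kappa_l^{-1}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;S\big(X_{\pi(1)},\dots,X_{\pi(l)}\big).\tag{12}$$

Here $\pi$ runs over the partitions of $\{1,\dots,l\}$, $\pi(i)$ numbers the part containing $i$, and $X_1,\dots,X_l$ are independent copies of $X$.

We have $\|X\|_{L^{2l}}\le C_A\sqrt l\,N$. By Hölder's inequality, the $L^2$ norm of (12) is at most

$$l^{2l}\|S\|\big(C_A\sqrt l\,N\big)^l\le\exp(C_AK^2).$$

The estimate of the linear term obeys the same bound. Averaging $\exp(C_AK^2)$ repetitions, with a larger $C_A$, reduces the total stochastic error to $e^{-AK}/2$. □

### C. Proof of Theorem 2 and of the upper bound in (8)

Rescale so that $G=1/2$. It suffices to prove (9) with $3r$ in place of $r$. Put $K=\lceil\log(N/\eta)\rceil$ and $\eta'=\eta/(5\tau)$, and let $m$ be a large multiple $C_rK$ of $K$.

We compare the actual run with a *reference run*. The reference run draws a hidden uniform index $n$, and it draws $b_j$ with probabilities $\psi_b^{\Theta_j}(g_{n,j})$. Everything else, including the use of estimates to form the answers, is as in Step 2.

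Given the queries, the channel outputs are independent of the hidden index. Hence, given the reference run's history, $b_j$ has law proportional to $W_j(\cdot)$. After $b_j$ is drawn, the posterior mean of $g_{n,j}$ is $V_j(b_j)/W_j(b_j)$.

*The labels locate the gradient.* For $g,g'$ in the ball of radius $1/2$ with $\|g-g'\|>r$, we claim that

$$\mathbb E_\Theta\sum_b\sqrt{\psi_b^\Theta(g)\psi_b^\Theta(g')}\le2e^{-mr^2/64}.\tag{13}$$

One of the two vectors has squared norm above $r^2/4$, and we may take $mr^2/4\ge2K$. The Chernoff bound then shows that the term $b=\emptyset$ is at most $e^{-mr^2/64}$.

The other terms sum to at most $\prod_i(1-\delta_i^2/16)$, where $\delta_i=\sin\langle\theta_i,g\rangle-\sin\langle\theta_i,g'\rangle$. Bessel's inequality and Gaussian integration by parts give

$$\mathbb E\delta_i^2\ge\|\mathbb E\,\theta_i\delta_i\|^2=\big\|e^{-\|g\|^2/2}g-e^{-\|g'\|^2/2}g'\big\|^2\ge r^2/4.$$

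The last step holds because the Jacobian $e^{-\|g\|^2/2}(I-gg^\top)$ is at least $I/2$ on the ball. Independence of the rows proves (13).

Let $(\pi_k)$ be the posterior of the hidden index before stage $j$. Let $n'$ be a conditionally independent draw from the posterior after stage $j$. Put $x_k(b)=\pi_k\psi_b^{\Theta_j}(g_{k,j})$. The probability that $\|g_{n,j}-g_{n',j}\|>r$ equals

$$\mathbb E\sum_{k,k'}\sum_b\frac{x_k(b)x_{k'}(b)}{\sum_ix_i(b)},$$

where the outer sum is over pairs with $\|g_{k,j}-g_{k',j}\|>r$. Each fraction is at most $\frac12\sqrt{x_k(b)x_{k'}(b)}$, and $\sum_{k,k'}\sqrt{\pi_k\pi_{k'}}\le N$. By (13), the probability is at most $Ne^{-mr^2/64}$.

By Markov's inequality, except with probability $Ne^{-mr^2/64}/r\le\eta'$, the posterior puts mass at most $r$ on gradients farther than $r$ from $g_{n,j}$. In that case

$$\|V_j(b_j)/W_j(b_j)-g_{n,j}\|\le2r.\tag{14}$$

*The sums can be estimated.* The matrix $\Theta_i$ is drawn after $u_i$ is fixed. By Gaussian concentration, except with probability $(N+1)e^{-m/2}\le\eta'$, we have $\|\Theta_i\|_F^2\le4md$ and $\|\Theta_ig_{k,i}\|\le\sqrt m$ for all $k$. On these events the vectors

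$$z_k=(2\tau)^{-1/2}\big(g_{k,i},\ \Theta_ig_{k,i}/\sqrt m\big)_{i\le j}$$

lie in the unit ball. Applying the same linear map to the outputs of one block produces $\sum_kh_kz_k$ plus Gaussian noise of energy at most $C$.

View the summands in (6) as power series in $z_k$. The binomial formula gives $\|\omega(\|g\|^2)\|_*\le(1+16\tau)^m$. The product of sinusoidal factors in (5) is a combination of complex exponentials, with total coefficient mass at most one and frequencies of norm at most $m\sqrt{2\tau}$. Its $*$-norm is therefore at most $e^{2m\sqrt{2\tau}}$. So every summand in (6) has $*$-norm at most $e^{C_rK}$.

Moreover, $\omega(\|g\|^2)$ vanishes to order $2K$ at zero. The summands therefore contain no terms of degree $2,\dots,K-1$, and Lemma 4 applies for every sufficiently large $A=A(r)$.

There are $J=2^m+1\le e^{C_rK}$ labels. By Chebyshev's inequality, all $2J$ estimates at a stage have error at most $\delta=e^{-AK/2}$, except with probability $2Je^{-AK}\le\eta'$. They take $\exp(C_rK^2)$ rounds in total.

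*Coupling.* At each stage, the reference run draws a label of conditional probability below $\eta'/J$ with probability at most $\eta'$. We have $\sum_bW_1(b)=1$ and $\sum_bW_j(b)=W_{j-1}(b_{j-1})$. Outside these events, therefore,

$$W_j(b_j)\ge W_*:=(\eta'/J)^\tau\ge e^{-C_rK},$$

and this bound does not depend on $A$.

When the estimates are accurate, the next label's laws in the two runs differ in total variation by at most $2J\delta/W_*$. The answer differs from the posterior mean by at most $3\delta/W_*$. For large $A$ these quantities are at most $\eta'$ and $r$, respectively.

Couple the two runs stage by stage. We have listed five exceptional events per stage, each of probability at most $\eta'$. Outside them the runs agree, and (14) gives $\|a_j-g_{n,j}\|\le3r$ for all $j$. This proves Theorem 2. □

For the upper bound in (8), take $\eta=r$. On the event (9),

$$\|a_2-v_n\|\le2r,\qquad\Big\|\frac{a_3-a_1}{\sqrt r}-H_na_2\Big\|\le\Big(2+\frac{\rho G^2}2\Big)\sqrt r.$$

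So (7) is within $C\sqrt r$ of $\nabla F_n(w)$ on that event, and within $4G$ of it always. Since $n$ is uniform, the bias is at most $C\sqrt r$. Choose $r=c\varepsilon^2$ and apply Lemma 1. □

### D. Impossibility in Theorem 1(a) and (c)

Fix a smooth convex radial function $\phi$ with $\phi(w)=\gamma\|w\|^2/2$ for $\|w\|\le2$ and radial slope $3\gamma$ for $\|w\|\ge4$. Its derivatives of orders one to three are at most an absolute multiple of $\gamma$, in every dimension. The same will hold for every loss constructed below.

In each construction, $|F-f|=O(\gamma^2)$ and $f(0)-\inf f=O(\gamma^2)$ for $\alpha\le1$. A small constant $\gamma$ therefore ensures Assumptions 1 and 2. We choose $\alpha_0$ after $\gamma$.

Take $d=1$. Let $\zeta$ be $\gamma$ times a fixed smooth compactly supported function, with $\zeta'(w)=\gamma(2+w)$ on $[-2,2]$. Form $\lfloor N/4\rfloor\ge N/7$ triples of clients with losses $(b_1\zeta,b_2\zeta,b_3\zeta)$, where $b_1+b_2+b_3=0$. Give the loss $\phi$ to the other clients, of whom there are at least $N/4$.

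By (10), $|F'(w)|\ge\gamma/4-2\alpha LG\ge\gamma/8$ for $|w|\ge1$. For $|w|\le1$, a client with loss $b\zeta$ has meta-gradient $b\gamma(1-\alpha b\gamma)^2(2+w)$. Each triple thus contributes

$$\frac{\gamma(2+w)}N\Big(-2\alpha\gamma\sum_ib_i^2+\alpha^2\gamma^2\sum_ib_i^3\Big)\tag{15}$$

to $F'(w)$. The signals in a block depend on the triple only through $\sum_ib_ih_i=\sum_ib_i(h_i-\mu_h)$.

If $h$ is constant, the choices $b=(1,-1,0)$ and $b=(0,0,0)$ give observations with the same law. By (15), their meta-gradients differ by at least $4\alpha\gamma^2/7$ throughout $[-1,1]$.

If $h$ is symmetric, the choices $b=(1,1,-2)$ and $b=(-1,-1,2)$ give observations with the same law. Their meta-gradients differ by at least $12\alpha^2\gamma^3/7$ throughout $[-1,1]$.

For the stated ranges of $\varepsilon$, the two instances have disjoint sets of $\varepsilon$-stationary points. One output law cannot give probability $2/3$ to both sets. □

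### E. The lower bound in (8)

We construct two populations that share their moments up to order about $\log N$ but have no common approximate stationary point. Throughout, $N$ is large.

*Two point sets.* Let $m=2\lfloor\frac12\log_2N\rfloor$ and $k=\lfloor m/10\rfloor$. Choose uniformly random binary linear codes $\mathcal C\subset\mathcal D\subset\mathbb F_2^m$ of dimensions $m/2$ and $m/2+1$. There are at most $2^{0.47m}$ words of weight at most $m/10$. By a union bound, for some choice neither $\mathcal D$ nor $\mathcal C^\perp$ contains such a word other than zero.

Map bits to $\pm1/\sqrt m$, and let $\mathcal A_+$ and $\mathcal A_-$ be the images of $\mathcal C$ and $\mathcal D\setminus\mathcal C$. Each consists of $2^{m/2}\le\sqrt N$ unit vectors. Distinct points of their union are more than $0.6$ apart.

Every nontrivial character of weight at most $k$ averages to zero on every coset of $\mathcal C$. This is the standard construction of $k$-wise independence (Alon, Babai, and Itai 1986). Thus $\mathcal A_+$ and $\mathcal A_-$ have mean zero and equal moments up to order $k$.

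*The losses.* Let $d=m+1$, and identify $\mathbb R^m$ with the first $m$ coordinates. Let $\vartheta$ be a smooth cutoff equal to $1$ on $[0,0.2]$ and to $0$ on $[0.3,\infty)$. Define

$$\Psi(w)=w_d\Big(\sum_{a\in\mathcal A_+}\vartheta(\|w+a\|)-\sum_{a\in\mathcal A_-}\vartheta(\|w+a\|)\Big),$$

$$\Phi(w)=\phi(w)+\gamma(\alpha\gamma)^3\,\Psi\Big(\frac w{\alpha\gamma}\Big).$$

The bumps have disjoint supports. Hence the first three derivatives of $\Phi-\phi$ are $O(\gamma^3\alpha^2)$, $O(\gamma^2\alpha)$ and $O(\gamma)$, with absolute constants. Its support lies in $0.7\alpha\gamma\le\|w\|\le1.3\alpha\gamma$.

Client $n$ has loss $b_n\Phi(w)+\gamma\langle a_n,w\rangle$, with parameters $(b_n,a_n)\in\mathbb R^{1+m}$. Instance $\pm$ has three kinds of clients.

- *Informative clients* have parameters $(1,a)$. Each $a\in\mathcal A_\pm$ is repeated $\lfloor N/2^{m/2+1}\rfloor$ times, so these clients form a fraction $p\in[1/4,1/2]$.
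- *Masking clients* come in pairs $(1,0)+\lambda e_i$ and $(1,0)-\lambda e_i$, with $\lambda=N^{-0.005}$. There are $n_0=\lfloor N/(4m+4)\rfloor$ pairs for each coordinate vector $e_0,\dots,e_m$.
- All remaining clients have parameters $(1,0)$.

In both instances, $f=\Phi$.

*The stationary points differ.* By (10), $\|\nabla F(w)\|\ge\gamma/2$ for $\|w\|\ge1$. Now let $\|w\|\le1$. With $\phi$ in place of $\Phi$, the meta-gradient would be

$$\frac\gamma N\sum_n(1-\alpha\gamma b_n)^2(b_nw+a_n)=\bar\gamma w,$$

where $\bar\gamma\ge\gamma/2$ is the same in both instances. By (2), replacing $\phi$ by $\Phi$ changes this by at most $C\alpha^2$. Thus $\|\nabla F(w)\|\le\alpha^2$ forces $\|w\|\le C\alpha^2\le\alpha\gamma/10$.

At such a $w$, client $n$ adapts to $(1-\alpha\gamma b_n)w-\alpha\gamma a_n$. For an informative client, this point lies where its own cutoff equals one. For every other client, it lies outside the support of $\Phi-\phi$. Consequently,

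$$\nabla F_\pm(w)=\bar\gamma w\pm p(1-\alpha\gamma)\gamma^3\alpha^2\,(0,\dots,0,1).$$

No point is $\varepsilon$-stationary for both instances when $\varepsilon<\gamma^3\alpha^2/8$.

*One vector determines a block.* Let $U=\sum_nh_n(b_n,a_n)$. A query at $u$ returns $B_uU+\xi$. The linear map $B_u$ is the same in both instances, and its norm is at most a constant $B$.

Let $X=U+\mathcal N(0,\sigma^2I)$, where $\sigma^2=\nu^2/(\tau B^2d)$ is of order $1/m$. Draw independent $Z_1,\dots,Z_\tau\sim\mathcal N(0,\tau\sigma^2I)$, with average $\bar Z$. Given $U$, the vectors $X+Z_j-\bar Z$ are independent with law $\mathcal N(U,\tau\sigma^2I)$.

To answer the $j$-th query $u$, apply $B_u$ to the $j$-th of these vectors. Then add Gaussian noise of covariance $\frac{\nu^2}dI-\tau\sigma^2B_uB_u^\top\succeq0$. This reproduces the block exactly, even for adaptive queries. It remains to compare the laws of $X$ in the two instances, which we denote by $X_+$ and $X_-$.

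*Low frequencies.* The means of $X_\pm$ agree, so we center both. Put $\chi(x)=\mathbb Ee^{ix(h-\mu_h)}$. Near zero, $\log\chi$ is analytic, and its $j$-th Taylor coefficient is at most $C^j$ in modulus.

If $\|t\|_\infty\le N^{-0.49}$, then $|\langle t,(1,a)\rangle|\le2\sqrt mN^{-0.49}$ for $a\in\mathcal A_\pm$. In $\sum_n\log\chi(\langle t,(1,a_n)\rangle)$, summed over the informative clients, the terms of degree at most $k$ agree between the instances. All factors of the characteristic functions have modulus at most one. The characteristic functions of $X_\pm$ therefore differ at $t$ by at most

$$4N\big(C\sqrt mN^{-0.49}\big)^{k+1}\le N^{-(0.049-o(1))m}.\tag{16}$$

*High frequencies.* With $h'$ an independent copy of $h$, let

$$\varrho(x)=\big(1-|\chi(x)|^2\big)^{1/2}=\big(2\,\mathbb E\sin^2(x(h-h')/2)\big)^{1/2}.$$

This function is even and subadditive, and $\varrho(x)\ge c|x|$ for $|x|\le c$. Each masking pair for coordinate $i$ contributes a factor of modulus

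$$|\chi(t_0+\lambda t_i)\,\chi(t_0-\lambda t_i)|\le\exp\big(-\varrho(2\lambda t_i)^2/4\big).$$

Suppose $|t_i|>N^{-0.49}$ for some $i$. If $2\lambda|t_i|\le c$, the $n_0$ pairs together contribute at most $\exp(-cN^{0.01}/m)$. Otherwise $e^{-\sigma^2t_i^2/4}$ obeys a bound of the same form. In either case, both characteristic functions have modulus at most

$$\exp(-cN^{0.01}/m)\,e^{-\sigma^2\|t\|^2/4}.\tag{17}$$

*Total variation.* Fourier inversion, (16) and (17) show that the two densities differ everywhere by at most

$$(2N^{-0.49})^{m+1}N^{-(0.049-o(1))m}+\exp(-N^{0.005}).$$

The coordinates of $X_\pm$ are sub-Gaussian with variance proxy $CN$. Outside the cube of half-width $N^{0.505}$, each law thus has mass at most $\exp(-N^{0.005})$. Integrating the density bound over that cube gives

$$\mathrm{TV}(X_+,X_-)\le N^{(0.505-0.49-0.049+o(1))m}\le N^{-0.03m}.$$

An algorithm that succeeds on both instances has output laws at total variation distance at least $1/3$. It must therefore use at least $N^{0.03m}/3\ge N^{c\log N}$ blocks. □

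### F. Proof of Theorem 3

In each case we answer the three requests of Step 3 with the guarantee (9). The last paragraph of Section C then applies.

(a) This is the usual cumulant argument of ICA. Write $g_n=\nabla f_n(u_0)$. The tensors $\sum_ng_n^{\otimes2}$ and $\sum_ng_n^{\otimes3}$ are determined by the second and third cumulants of $y(u_0)$, since the noise covariance is known. We have $\mathbb E\|y(u_0)\|^6\le CN^6$. By Chebyshev's inequality, $\mathrm{poly}(N,1/s,1/\delta,1/\eta)$ blocks give estimates $\hat S_2,\hat S_3$ with Frobenius error at most $\delta s^3$, except with probability $\eta/2$.

Choose $p_1,\dots,p_N$ of norm at most $1/s$ such that

$$|\hat S_2(p_i,p_j)-\mathbf 1_{i=j}|\le\delta,\qquad|\hat S_3(p_i,p_i,p_i)-1|\le\delta.$$

The dual basis of the $g_n$ in their span is one such choice. For any such choice, the vector $x_i=(\langle p_i,g_n\rangle)_n$ satisfies $\|x_i\|^2\le1+2\delta$ and $\sum_nx_{i,n}^3\ge1-2\delta$. Its largest entry is thus at least $1-4\delta$, so $x_i$ is within $\sqrt{10\delta}$ of a coordinate vector $e_{n(i)}$.

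Since $|\langle x_i,x_j\rangle|\le2\delta$ for $i\ne j$, the map $i\mapsto n(i)$ is a permutation when $\delta$ is small. For queries $u_0$ and $u$ in the same block,

$$\sigma_h^{-2}\,\mathrm{Cov}\big(\langle p_i,y(u_0)\rangle,\ y(u)\big)=\sum_nx_{i,n}\nabla f_n(u).$$

The right side is within $G\sqrt{10\delta N}$ of $\nabla f_{n(i)}(u)$, and the left side can be estimated from polynomially many blocks. Take $\delta=cr^2/N$ and draw $i$ uniformly.

(b) We may assume $r\le s/10$. At a point $u$, run Theorem 2 independently $R=\lceil N\log(N/\eta')\rceil$ times, each with failure probability $\eta'/R$. With probability at least $1-2\eta'$, every answer in the resulting list is within $r$ of some client's gradient, and every client's gradient is within $r$ of some answer.

Draw a client by one run of Theorem 2 at $u_1$. Move from $u_1$ to $u_2$, and then to $u_3$, in steps of length at most $s/(10L)$. At each new point, form such a list and select the entry nearest to the previous selection.

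Entries belonging to the tracked client are within $2r+s/10\le0.3s$ of the previous selection. All other entries are at least $0.7s$ away. The same client is therefore followed throughout. There are at most $C/s$ steps, so $\eta'=c\eta s$ gives (9). □
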